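# The Exact Query–Distortion Law of Ray Search with Transfer-based Priors on Curved Decision Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A hard-label attack by ray search looks for the direction in which the decision boundary is closest to a benign image. Ma et al. (2025) computed the accuracy of one gradient estimate built from label queries and surrogate gradients. We determine the best distortion that a whole attack can reach. The boundary is an isotropic Gaussian power series with an arbitrary mixture of degrees, and the dimension $d$ tends to infinity. For every budget of $Rd$ labels with $0<R\le1$, we give an exact formula for the optimal distortion. The lower bound covers all adaptive attacks that use any bounded number of surrogate gradients, and an explicit attack attains it. For score queries we obtain the exact curve for every $R$. Equivalently, we find the highest energy that any algorithm can reach in a mixed spherical spin glass with $Rd$ evaluations. Finally, we show that gradients are not the best use of a sufficiently curved surrogate. Improving on the query-free attack by $\delta$ takes $\Omega(\delta d)$ labels with gradient priors, but only $O(\delta^2d)$ labels with Hessian priors.

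## 1 Introduction

A hard-label attacker sees only the predicted class of each input. Ray search turns the attack into the minimization of $g(\theta)$, the distance from the benign image to the adversarial region along the direction $\theta$. OPT (Cheng et al., 2019) evaluates $g$ by binary search, and Sign-OPT (Cheng et al., 2020) spends one query on the sign of each directional derivative.

Prior-OPT (Ma et al., 2025) adds the gradients of surrogate models. Suppose the squared cosines of these orthonormalized priors with the true gradient sum to $\alpha^2$. Ma et al. prove that, after $Q$ sign queries in high dimension, their estimator has mean squared cosine

$$\alpha^2+(1-\alpha^2)\frac2\pi\frac Qd+o(1).\tag{1}$$

Eq. (1) describes a single iteration. On a curved boundary the gradient changes as the attack moves, old answers lose their value, and the surrogate supplies new information at each iterate. Three questions therefore remain. What distortion can $Q$ queries buy? When should they be spent? Could a different attack do better with the same information?

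We answer these questions for random boundaries whose nonlinear terms are as large as the linear one. Our contributions are the following.

1. **An exact law for hard-label attacks.** We give matching upper and lower bounds, constants included, for $Q\le d$. This range contains every ImageNet budget used by Ma et al. Eq. (1) is the special case of a flat boundary.
2. **The whole curve for score queries.** A single variational formula holds for every ratio $Q/d$. It rises to the algorithmic threshold of spherical spin glasses, and its proof needs no stability or efficiency assumption on the algorithm.
3. **A quadratic saving from Hessian priors.** Drawing probe directions from the top eigenspace of the surrogate's Hessian beats every gradient-prior attack at small budgets.

## 2 Related Work

**Prior-guided search.** Cheng et al. (2021) prove convergence rates for zeroth-order methods with priors. Xu et al. (2025) accelerate ray search, and Ryabchenko et al. (2026) adapt to hints of unknown quality. These are guarantees for particular methods. The near-optimal lower bounds of Zhang et al. (2026) concern worst-case convex functions without priors. The constant $2/\pi$ is familiar from adaptive one-bit estimation of a scalar mean (Kipnis & Duchi, 2022).

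**Random landscapes.** Our boundary is built from the Hamiltonian of a mixed spherical spin glass. Climbing such a function by orthogonal increments is due to Subag (2021), who uses top Hessian eigenvectors, and to Montanari (2019) and El Alaoui et al. (2021), who use message passing. Both of our attacks borrow this idea.

Huang & Sellke (2022, 2023) identify the best value attainable by Lipschitz algorithms. Benning & Döring (2024) show that gradient-span algorithms make asymptotically deterministic progress on isotropic Gaussian functions. We know of no earlier exact trade-off between the number of scalar queries and the attainable value in these models. One step of our lower bound is a weak regularity lemma in the style of Frieze & Kannan (1999).

## 3 The Proposed Approach

### 3.1 The Model and the Goal of the Attack

Let $x\in\mathbb R^{d+1}$ be the benign image and $\theta_0$ a unit initial direction. We write directions as $\theta_0+z$, with $z$ in the unit ball $B$ of $\theta_0^\perp\cong\mathbb R^d$. For $a\in\{0,1\}$ let

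$$H_a(z)=\sum_{p\ge1}\sqrt{b_{a,p}}\,\langle G_{a,p},z^{\otimes p}\rangle,\qquad \xi_a(q)=\sum_{p\ge1}b_{a,p}q^p .$$

All entries of the tensors $G_{a,p}$ are independent standard Gaussians. The coefficients $b_{a,p}\ge0$ do not depend on $d$, both series $\xi_a$ converge at some $q>1$, and $\xi_1\not\equiv0$. Thus $\mathbb E H_a(z)H_a(z')=\xi_a(\langle z,z'\rangle)$. Put $H=H_0+H_1$ and $\xi=\xi_0+\xi_1$.

For a fixed $M>0$, the adversarial region consists of the points $x+s(\theta_0+z)$ with $s>0$, $z\in B$ and $s(1+H(z)/\sqrt d)\ge M$. Its ray function is

$$g(\theta_0+z)=\frac{M\sqrt{1+|z|^2}}{(1+H(z)/\sqrt d)_+}.\tag{2}$$

Inside the search cone, a linear $\xi$ gives a random hyperplane, and higher degrees bend it. A **label query** reveals whether $H(z)\ge\tau$, for a chosen $z$ and $\tau>-\sqrt d$. A **score query** reveals $H(z)$.

The field $H_0$ is the part of the target shared with the surrogates. For example, let $H=\sum_i\alpha_i\hat H_i+\sqrt{1-\alpha^2}\,H'$, where the surrogates $\hat H_i$ and the field $H'$ are independent with covariance $\xi$, and $\alpha^2=\sum_i\alpha_i^2$. Then $H_0=\sum_i\alpha_i\hat H_i$ and $\xi_0=\alpha^2\xi$. The combinations of surrogates orthogonal to $H_0$ are independent of the target, so they can be given to the attacker for free.

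An **$(R,K)$-attack** is any adaptive randomized algorithm that makes at most $Rd$ target queries, evaluates at most $Kd$ values or directional derivatives of $H_0$, and outputs $z\in B$. It can therefore afford $K$ surrogate gradients. Its computation is unrestricted. The constants $R$ and $K$ are fixed as $d\to\infty$, and "w.h.p." means with probability tending to one.

### 3.2 The Optimal Search of Ray Directions

A **schedule** is a pair of finite sequences

$$0=q_0\le\dots\le q_T=\bar q\le 1,\qquad 0=\ell_0\le\dots\le\ell_T\le R.$$

We write $\Delta q_j=q_j-q_{j-1}$, and likewise for other sequences. Round $j$ starts at squared radius $q_{j-1}$ and spends $d\,\Delta\ell_j$ target queries. Let $\varphi(t)=\xi_1'(q_{j-1})$ for $t\in(\ell_{j-1},\ell_j]$, and $\varphi(t)=0$ for $t\le0$. Set $W_0=0$ and

$$W_j=\xi_0'(q_{j-1})+\begin{cases}\dfrac2\pi\displaystyle\int_0^{\ell_j}\varphi&\text{for labels},\\[3mm] \displaystyle\int_{\ell_j-1}^{\ell_j}\varphi&\text{for scores}.\end{cases}\tag{3}$$

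Informally, $dW_j$ is the squared norm of the known part of the gradient. With scores, only the last $d$ queries count. The sequence $W_j$ is nondecreasing, and each $W_j$ is nondecreasing in $q_0,\dots,q_{j-1}$. Define

$$\mathcal E(\bar q,R)=\sup_{\text{schedules}}\ \sum_{j=1}^T\sqrt{\Delta q_j\,\Delta W_j}.\tag{4}$$

We write $\mathcal E_{\rm lab}$ or $\mathcal E_{\rm sc}$ when the query type matters.

**Theorem 3.1.** *Fix a query type, $R\ge0$ and $\delta>0$.*

*(a) For every $K$, the output of every $(R,K)$-attack satisfies $H(z)/\sqrt d\le\mathcal E(|z|^2,R)+\delta$ w.h.p.*

*(b) For labels, assume $R\le1$. For every $\bar q\in[0,1]$ there are $K$ and an $(R,K)$-attack with $|z|^2=\bar q$ and $H(z)/\sqrt d\ge\mathcal E(\bar q,R)-\delta$ w.h.p.*

*Consequently, for $R>0$ in the range of (b), the optimal limiting distortion is*

$$D(R)=\inf_{0\le\bar q\le1}\frac{M\sqrt{1+\bar q}}{1+\mathcal E(\bar q,R)}.$$

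*That is, some attack finds an adversarial example of distortion at most $D(R)+\delta$ w.h.p., and every attack reaches $D(R)-\delta$ only with vanishing probability.*

Part (a) is proved in Appendix B and part (b) in Appendix C. For labels, Eq. (4) reduces to a concave problem.

**Theorem 3.2.** *For all $R\ge0$,*

$$\mathcal E_{\rm lab}(\bar q,R)=\sup\left\{\int_0^{\bar q}\sqrt{\xi_0''(q)+w(q)+\tfrac2\pi\,\xi_1'(q)\,r(q)}\;dq\ :\ w,r\ge0,\ \int w\le\xi_0'(0),\ \int r\le R\right\}.\tag{5}$$

The proof is in Appendix A. The three terms under the root are the new information in the moving prior, a share of the initial prior, and the yield of the labels spent at squared radius $q$.

Algorithm 1 attains these values. Unlike Prior-OPT, it follows the difference of successive priors and takes orthogonal steps of prescribed length. Here $P_S$ denotes orthogonal projection onto $S$.

> **Algorithm 1 (Delta-OPT)**
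>
> **Input:** a schedule in which every $L\ell_j$ is an integer, for some integer $L\ge1$.
>
> Split $\mathbb R^d$ into coordinate blocks $E_1,\dots,E_L$ whose dimensions differ by at most one. Set $z_0=0$. For $j=1,\dots,T$:
>
> 1. Set $S_i=E_i\cap\{v_1,\dots,v_{j-1}\}^\perp$ for each $i$.
> 2. Set $v_j=\sum_iP_{S_i}\big(\nabla H_0(z_{j-1})-\nabla H_0(z_{j-2})\big)$. Omit the second gradient if $j=1$.
> 3. For each integer slot $m\in(L\ell_{j-1},L\ell_j]$, take $i\equiv m\pmod L$ and add the following to $v_j$.
>    - *Labels:* $\sqrt{\tfrac2\pi\xi_1'(q_{j-1})}\sum_u\operatorname{sign}(\partial_uH_1(z_{j-1}))\,u$, summed over an orthonormal basis of $S_i$.
>    - *Scores:* $P_{S_i}\big(\nabla H_1(z_{j-1})-\nabla H_1(z')\big)$, where $z'$ was the iterate at slot $m-L$. Omit the second gradient if $m\le L$.
> 4. If $\Delta W_j=0$, let $v_j$ be a fresh standard Gaussian vector in $S_1$ instead.
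> 5. Set $z_j=z_{j-1}+\sqrt{\Delta q_j}\,v_j/|v_j|$.
>
> **Output:** $z_T$.

Each sign costs one label, after one binary search per round.

### 3.3 Second-order Priors

Theorem 3.1(a) leaves room for attacks that read more of the surrogate, since a Hessian has about $d^2/2$ entries. Let $q_*$ be the least $q\ge0$ with $q\xi_0''(q)\ge\xi_0'(q)$, capped at $\bar q$. Put

$$\mathcal A(\xi_0)=\sqrt{q_*\xi_0'(q_*)}+\int_{q_*}^{\bar q}\sqrt{\xi_0''(q)}\,dq.$$

Section 4 shows that this is $\mathcal E(\bar q,0)$, the value of the best query-free attack with gradient priors.

**Theorem 3.3.** *Suppose $q_*<\bar q$ and $\xi_0''(q_*)>0$.*

*(a) Gradient priors obey*

$$\mathcal E_{\rm lab}(\bar q,R)\le\mathcal A(\xi_0)+\frac{\xi_1'(1)}{\pi\sqrt{\xi_0''(q_*)}}\,R.$$

*(b) For $0<R\le1/6$, some attack with $Rd$ labels and a bounded number of surrogate gradients and Hessians outputs $z$ with $|z|^2=\bar q$ and, w.h.p.,*

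$$\frac{H(z)}{\sqrt d}\ge\mathcal A(\xi_0)+\sqrt{\tfrac2\pi R\,\big(\xi_1(\bar q)-\xi_1(q_*)\big)}-CR^{2/3},$$

*where $C$ depends only on $\xi_0$.*

The proof is in Appendix D. A small improvement $\delta$ thus needs $R=\Omega(\delta)$ in (a), while $R=O(\delta^2)$ suffices in (b). With gradient priors, each step must be divided between the prior and the queried directions. With Hessian priors, every queried direction is already nearly optimal for the surrogate.

## 4 Understanding the Law

**(1) Flat boundaries.** For $\xi_0=\alpha^2q$ and $\xi_1=(1-\alpha^2)q$, Eq. (5) and Jensen's inequality give $\mathcal E_{\rm lab}^2=\bar q\,\big(\alpha^2+(1-\alpha^2)\frac2\pi R\big)$. This recovers Eq. (1).

**(2) No prior.** For $\xi_0=0$, Cauchy–Schwarz gives

$$\mathcal E_{\rm lab}(\bar q,R)=\sqrt{\tfrac2\pi R\,\xi(\bar q)},$$

attained at $r\propto\xi'$. Hence Sign-OPT, run with mutually orthogonal probes and prescribed steps, is optimal for every $\xi$ when $R\le1$.

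**(3) The price of labels.** For $R\le1$, rescaling $\ell$ in Eq. (3) gives $\mathcal E_{\rm lab}(\bar q,R)=\mathcal E_{\rm sc}(\bar q,2R/\pi)$. In this range, hiding scores multiplies the attacker's cost by exactly $\pi/2$, whatever the curvature or the quality of the priors.

**(4) The two ends of the curve.** At $R=0$, Eq. (5) is solved by water-filling: $w=\xi_0'(q_*)/q_*-\xi_0''$ on $[0,q_*)$ and $w=0$ elsewhere. Thus $\mathcal E(\bar q,0)=\mathcal A(\xi_0)$.

For scores, $W_j\le\xi'(q_{j-1})$, with equality when $\ell_j=j$. Lemma A.1, applied with $\xi$ in place of $\xi_0$ and no target queries, then gives $\mathcal E_{\rm sc}(\bar q,R)\uparrow\mathcal A(\xi)$ as $R\to\infty$. At $\bar q=1$, this is the threshold of Huang & Sellke. It therefore binds every algorithm that makes $O(d)$ evaluations, Lipschitz or not.

**(5) When to query.** Take $\xi_0=\alpha^2q^2$, $\xi_1=(1-\alpha^2)q^2$ and $\bar q=1$, with $0<\alpha<1$. Then

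$$\mathcal E_{\rm lab}=\frac\alpha{\sqrt2}\Big(t+\frac1t\Big),\quad\text{where } t\in(0,1]\text{ solves}\quad \frac{2R}\pi=\frac{\alpha^2}{1-\alpha^2}\Big(\frac{t^{-2}-1}2+\ln t\Big).$$

To see this, choose $r$ so that the integrand of Eq. (5) is $\omega(q)=\sqrt2\,\alpha\max(1,q/t)$. Eq. (6) below, with the same $\omega$, gives the matching upper bound. The attack follows the surrogate alone until $|z|^2=t$, and only then starts to query.

## 5 Conclusion

We determined the optimal distortion of prior-guided ray search on isotropic Gaussian boundaries and showed that Hessian priors can save quadratically many labels. The results are asymptotic statements about this model, and we have not tested them on trained networks. Two cases remain open. For more than $d$ labels we bound the attainable value by $\min(\mathcal E_{\rm lab},\mathcal E_{\rm sc})$ but give no matching attack. We also do not know how fast the number of surrogate gradients may grow with $d$ before Theorem 3.1(a) fails.

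# Appendix

Throughout, $c=2/\pi$, and $C$ denotes constants that depend only on $\xi_0$ and $\xi_1$.

## A Proof of the Variational Formula

The function $\mathcal E$ is nondecreasing in $\bar q$, because a round can be appended to any schedule. The next lemma shows that postponing the use of information never helps.

**Lemma A.1.** *Fix a schedule and numbers $0=U_0\le\dots\le U_T$ with $U_j\le W_j+\delta$. Then $\sum_j\sqrt{\Delta q_j\Delta U_j}\le\mathcal E(q_T,R)+\sqrt\delta$.*

*Proof.* Replacing $U_j$ by $(U_j-\delta)_+$ lowers the increments by at most $\delta$ in total. By Cauchy–Schwarz the sum falls by at most $\sqrt\delta$. So assume $\delta=0$.

Let $F$ be the nondecreasing right-continuous function that rises linearly by $\Delta q_j$ on $[U_{j-1},U_j]$, or jumps by $\Delta q_j$ if that interval is a point, and equals $q_T$ from $U_T$ on. Keep the $\ell_j$, and define recursively $\tilde q_0=0$ and $\tilde q_j=F(\tilde W_j)$. Here $\tilde W_j$ is Eq. (3) evaluated at $\tilde q_0,\dots,\tilde q_{j-1}$.

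By induction, $\tilde q$ is nondecreasing, $\tilde W_j\ge W_j\ge U_j$ and $\tilde q_j\ge q_j$. In particular $\tilde q_T=q_T$. Cauchy–Schwarz on each interval $[\tilde W_{j-1},\tilde W_j]$ gives

$$\sum_j\sqrt{\Delta\tilde q_j\Delta\tilde W_j}\ge\int_0^{U_T}\sqrt{F'}=\sum_j\sqrt{\Delta q_j\Delta U_j}.\qquad\square$$

**Proof of Theorem 3.2.** Given feasible $w$ and $r$, take $q_j=j\bar q/T$, $\ell_j=\int_0^{q_j}r$ and $U_j=\int_0^{q_j}(\xi_0''+w+c\xi_1'r)$. Then $U_j\le W_j+C(1+R)/T$. By Cauchy–Schwarz, the integral in Eq. (5) is at most $\sum_j\sqrt{\Delta q_j\Delta U_j}$. Lemma A.1 and $T\to\infty$ prove "$\ge$".

For "$\le$", let $\omega>0$ be nondecreasing with $\omega\ge\kappa\xi_1'$, where $\kappa>0$. Sum the inequalities

$$2\sqrt{\Delta q_j\Delta W_j}\le\omega(q_{j-1})\Delta q_j+\frac{\Delta W_j}{\omega(q_{j-1})}.$$

Monotonicity of $\omega$ yields

$$2\,\mathcal E_{\rm lab}(\bar q,R)\le\int_0^{\bar q}\Big(\omega+\frac{\xi_0''}\omega\Big)+\frac{\xi_0'(0)}{\omega(0)}+\frac{cR}\kappa.\tag{6}$$

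Assume $\bar q>0$, and let $\Psi(A,R')$ be the supremum in Eq. (5) with budgets $A>\xi_0'(0)$ and $R'>R$. This concave problem has two strictly feasible linear constraints, so it has Lagrange multipliers. Both are positive, since otherwise the Lagrangian is unbounded. Write them as $1/(2\nu)$ and $c/(2\kappa)$.

The maximum over $w,r\ge0$ of

$$\sqrt{\xi_0''+w+c\xi_1'r}-\frac w{2\nu}-\frac{cr}{2\kappa}$$

equals $\frac12(\omega+\xi_0''/\omega)$, where $\omega=\max(\nu,\kappa\xi_1',\sqrt{\xi_0''})$. It is attained by bounded measurable functions $w,r$. Therefore

$$2\Psi(A,R')=\int_0^{\bar q}\Big(\omega+\frac{\xi_0''}\omega\Big)+\frac A\nu+\frac{cR'}\kappa\ge2\,\mathcal E_{\rm lab}(\bar q,R),$$

by Eq. (6). Scaling $w$ and $r$ down to the original budgets costs at most $C(A-\xi_0'(0)+R'-R)^{1/2}$. Let $A\downarrow\xi_0'(0)$ and $R'\downarrow R$. $\square$

## B Analysis for Arbitrary Attacks

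### B.1 Preliminaries

Let $\mathcal H=\mathcal H_0\oplus\mathcal H_1$, where each $\mathcal H_a$ is the Hilbert sum of the spaces of symmetric tensors of orders $p\ge1$ over $\mathbb R^d$. Put $k_a(y)=(\sqrt{b_{a,p}}\,y^{\otimes p})_p\in\mathcal H_a$. Then $H_a(y)=G(k_a(y))$ for a standard Gaussian process $G$ on $\mathcal H$.

For $f\in\mathcal H$ write $f(y)=\langle f,k_0(y)+k_1(y)\rangle$. On $B$ we have

$$|f(y)|+|\nabla f(y)|+\|\nabla^2f(y)\|_{\rm op}\le C\|f\|.\tag{7}$$

Differentiating the covariance gives

$$\begin{aligned}\langle k_a(y),\partial_{u'}k_a(y')\rangle&=\xi_a'(\langle y,y'\rangle)\langle u',y\rangle,\\ \langle\partial_uk_a(y),\partial_{u'}k_a(y')\rangle&=\xi_a'(\langle y,y'\rangle)\langle u,u'\rangle+\xi_a''(\langle y,y'\rangle)\langle u,y'\rangle\langle u',y\rangle.\end{aligned}\tag{8}$$

Fix the attack's random seed, and reveal $H_0(y)$ before each target query at $y$. The attack now has at most $(K+2R)d$ steps. Each step is either a linear measurement $G(f)$ with $f\in\mathcal H_0$ or $f\in\mathcal H_1$, or a threshold test of $G(f)$ with $f\in\mathcal H_1$.

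Let $\mathcal F_k$ be the transcript after $k$ steps. Define the posterior mean $m_k\in\mathcal H$ by $\langle m_k,f\rangle=\mathbb E[G(f)\mid\mathcal F_k]$.

**Lemma B.1.** *We have $\operatorname{Var}(G(f)\mid\mathcal F_k)\le\|f\|^2$ and $m_k-m_{k-1}=s_kh_k$, with the following properties.*

- *The vector $h_k$ is $\mathcal F_{k-1}$-measurable, lies in the queried space $\mathcal H_a$, and has norm at most one.*
- *Given $\mathcal F_{k-1}$, the scalar $s_k$ has mean zero and variance one whenever $h_k\ne0$, and $\mathbb E[\|s_kh_k\|^4\mid\mathcal F_{k-1}]\le C$.*
- *In a space that receives only linear measurements, the nonzero $h_k$ are orthonormal.*
- *For a threshold test, $\|h_k\|^2\le2/\pi$.*

*Proof.* The posterior is a product over the two spaces. For linear measurements, the claims are Gaussian conditioning, with $h_k$ obtained by Gram–Schmidt.

For threshold tests, the posterior is a Gaussian restricted to finitely many halfspaces. Fix a unit vector $f\in\mathcal H_1$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $G(f)$ has a log-concave density relative to $N(0,1)$. Every such law is the law of $\psi(Z)$, where $Z\sim N(0,1)$ and $\psi$ is nondecreasing and 1-Lipschitz (Caffarelli, 2000). This gives the variance bound.

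Let the next answer be $I\in\{0,1\}$, with conditional mean $p=\Pr(Z\ge t)$. If $p\in\{0,1\}$, put $h_k=0$. Otherwise

$$s_k=\frac{I-p}{\sqrt{p(1-p)}},\qquad\langle h_k,f\rangle=\frac{\operatorname{Cov}(G(f),I)}{\sqrt{p(1-p)}}.$$

An upper tail maximizes this covariance among events of probability $p$, and $Z-\psi(Z)$ is nondecreasing in $Z$. Hence

$$\operatorname{Cov}(G(f),I)\le\operatorname{Cov}(\psi(Z),1_{Z\ge t})\le\operatorname{Cov}(Z,1_{Z\ge t})=\frac{e^{-t^2/2}}{\sqrt{2\pi}}.$$

The square of half-width $|t|$ lies in the disc of radius $\sqrt2|t|$, so $4p(1-p)=1-\Pr(|Z|\le|t|)^2\ge e^{-t^2}$. Thus $\|h_k\|^2\le2/\pi$. The fourth moment is at most $e^{-2t^2}(p^{-3}+(1-p)^{-3})$, which is bounded in $t$. $\square$

**Lemma B.2.** *Let $\Lambda$ be an $\mathcal F_{k_0}$-measurable linear map from $\mathcal H$ to a Hilbert space, with norm at most one. Then*

$$\mathbb E\Big(\|\Lambda(m_{k_0+n}-m_{k_0})\|^2-\sum_{k=k_0+1}^{k_0+n}\|\Lambda h_k\|^2\Big)^2\le Cn^{3/2}.$$

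*Proof.* Put $X_k=\Lambda(m_k-m_{k_0})$. The expression in parentheses is a sum of two martingales,

$$\sum_k(s_k^2-1)\|\Lambda h_k\|^2+2\sum_k\langle X_{k-1},\Delta X_k\rangle .$$

The first has variance at most $Cn$. For the second, split the steps into runs of length $\lceil\sqrt n\rceil$, and let $k'$ be the time just before a run. The posterior variance bound, applied to $\Lambda^*X_{k'}$, gives

$$\sum_{k\in\text{run}}\mathbb E\langle X_{k'},\Delta X_k\rangle^2\le\mathbb E\|X_{k'}\|^2\le n.$$

Also $\mathbb E\langle X_{k-1}-X_{k'},\Delta X_k\rangle^2\le\mathbb E\|X_{k-1}-X_{k'}\|^2\le\sqrt n$. Summing over runs and steps gives $Cn^{3/2}$. $\square$

**Lemma B.3.** *For $f_1,\dots,f_n\in\mathcal H$ and $\eta>0$, there is a subspace $V\subseteq\mathbb R^d$ of dimension at most $\eta^{-2}$ such that, whenever $y,y'\in B$ and $y-y'\perp V$,*

$$\sum_i\Big(|f_i(y)-f_i(y')|^2+|\nabla f_i(y)-\nabla f_i(y')|^2\Big)\le C\eta^2\sum_i\|f_i\|^2.$$

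*Proof.* Let $f[u]$ be obtained by contracting one index of each tensor component of $f$ with $u$. The quadratic form $u\mapsto\sum_i\|f_i[u]\|^2$ has trace $\sum_i\|f_i\|^2$. Let $V$ be spanned by its eigenvectors whose eigenvalues exceed $\eta^2$ times the trace.

Since $\sum_pp^4b_{a,p}<\infty$, Cauchy–Schwarz gives $|\partial_uf|^2+|\partial_u\nabla f|^2\le C\|f[u]\|^2$ on $B$. Take $u=y-y'$ and integrate along the segment from $y'$ to $y$. $\square$

### B.2 Proof of Theorem 3.1(a)

We extract a schedule from each run of the attack. Fix a small $\varepsilon>0$ and set

$$n=\lceil\varepsilon d\rceil,\qquad T=\lceil(K+2R+1)/\varepsilon\rceil,\qquad\eta=\varepsilon/T.$$

Pad the attack with empty steps, and divide it into $T$ blocks $I_1,\dots,I_T$ of $n$ steps. Let $D_j=m_{jn}-m_{(j-1)n}$.

Set $V_0=\{0\}$. Obtain $V_j$ from $V_{j-1}$ by adding the subspaces of Lemma B.3 for the families $\{D_j\}$ and $\{h_k:k\in I_j\}$. Then $V_j$ is $\mathcal F_{jn}$-measurable, and its dimension is bounded independently of $d$. Let $\Pi_j$ project onto $V_j^\perp$.

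For the output $z$, put $z_j=P_{V_j}z$ and $q_j=|z_j|^2$. Let $\ell_jd$ be the number of target queries in the first $j$ blocks. This defines a random schedule with $q_T\le|z|^2$. Finally, put

$$y_k=\Pi_{j-1}\nabla h_k(z_{j-1})\quad(k\in I_j),\qquad U_j=\frac1d\sum_{k\le jn}|y_k|^2.$$

**Step 1: the value of the output.** W.h.p., $|H(z)-m_{Tn}(z)|\le\varepsilon\sqrt d$ by Lemma B.1, and $\|D_j\|^2\le2n$ for all $j$ by Lemma B.2. We claim that w.h.p., for all $j$ and all $y\in B\cap V_{j-1}$,

$$|D_j(y)|\le C\eta\sqrt d,\qquad|\Pi_{j-1}\nabla D_j(y)|^2\le\sum_{k\in I_j}|\Pi_{j-1}\nabla h_k(y)|^2+C\eta d.\tag{9}$$

Take an $\eta$-net of $B\cap V_{j-1}$. It has bounded size and is determined before block $j$. At a net point, $\mathbb ED_j(y)^2\le C$ by Lemma B.1, and Lemma B.2 applies to a constant multiple of $f\mapsto\Pi_{j-1}\nabla f(y)$. Chebyshev's inequality gives Eq. (9) on the net, and Eq. (7) extends it to all $y$. Because the bound is uniform, it applies to $y=z_{j-1}$, although that point depends on later answers.

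By Lemma B.3, $D_j(z)\le D_j(z_j)+C\eta\sqrt d$. The increment $z_j-z_{j-1}$ is orthogonal to $V_{j-1}$ and has squared norm $\Delta q_j$. Taylor's formula at $z_{j-1}$, with Eqs. (7) and (9), gives

$$D_j(z)/\sqrt d\le\sqrt{\Delta q_j(\Delta U_j+C\eta)}+C\sqrt\varepsilon\,\Delta q_j+C\eta.$$

Sum over $j$, using $\sum_j\Delta q_j\le1$ and $T\eta=\varepsilon$:

$$H(z)/\sqrt d\le\sum_j\sqrt{\Delta q_j\Delta U_j}+C\sqrt\varepsilon.\tag{10}$$

**Step 2: the information constraint.** We show that, for large $d$ and every transcript,

$$U_j\le W_j+C\sqrt\varepsilon\quad\text{for all }j.\tag{11}$$

*Labels.* For a unit vector $u\perp y$, Eq. (8) gives $\|\partial_uk_1(y)\|^2=\xi_1'(|y|^2)$. So a threshold test in block $i$ has $|y_k|^2\le c\,\xi_1'(q_{i-1})$. These steps contribute at most $c\int_0^{\ell_j}\varphi$ to $U_j$.

*Linear measurements.* Fix a space $\mathcal H_a$ that receives only linear measurements. Consider matrices whose columns are indexed by the steps $k\le in$ in that space. Let $Y_i$, $A_i$ and $\tilde A_i$ have columns $y_k$, $\nabla h_k(z)$ and $\Pi_i\nabla h_k(z_i)$, respectively.

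By Eq. (7) and Lemma B.3,

$$\sum_{k\in I_i}|\nabla h_k(z_{i-1})-\nabla h_k(z)|^2\le Cn(\Delta q_i+\eta^2).$$

Summing over blocks gives

$$\|Y_j\|_F\le\|A_j\|_F+C\sqrt{\varepsilon d}.\tag{12}$$

Bessel's inequality gives $\sum_k\langle\nabla h_k(y),u\rangle^2\le\|\partial_uk_a(y)\|^2$. Apply it at $y=z_i$, first to $u\perp V_i$ and then to an orthonormal basis of $V_i$. Together with Lemma B.3, this yields

$$\|\tilde A_i\|_{\rm op}^2\le\xi_a'(q_i),\qquad\|A_i-\tilde A_i\|_F^2\le C\eta^2Tn+C\dim V_T\le C\varepsilon d/T.\tag{13}$$

For the surrogate, Eq. (13) gives $\|A_{j-1}\|_F\le\sqrt{d\,\xi_0'(q_{j-1})}+C\sqrt{\varepsilon d}$. Block $j$ adds at most $Cn$ to the squared norm. By Eq. (12), the surrogate contributes at most $\xi_0'(q_{j-1})+C\sqrt\varepsilon$ to $U_j$.

For scores, we orthogonalize backwards in time. Let $N_i$ be the span of the columns of $A_j$ from blocks $i,\dots,j$, with $N_{j+1}=\{0\}$. Put $O_i=N_i\cap N_{i+1}^\perp$ and $d_i=\dim O_i$. Then $d_i\le d\,\Delta\ell_i$ and $\sum_id_i\le d$. Projection onto $O_i$ annihilates the columns after block $i$, so Eq. (13) gives

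$$\|P_{O_i}A_j\|_F=\|P_{O_i}A_i\|_F\le\sqrt{d_i\,\xi_1'(q_i)}+C\sqrt{\varepsilon d/T}.$$

The $O_i$ are mutually orthogonal and together span the column space. Hence

$$\|A_j\|_F\le\Big(\sum_id_i\,\xi_1'(q_i)\Big)^{1/2}+C\sqrt{\varepsilon d}.$$

Replacing $q_i$ by $q_{i-1}$ changes the sum by at most $Cn$, since $d_i\le n$. The resulting sum is largest when the $d$ available dimensions go to the latest blocks, so it is at most $d\int_{\ell_j-1}^{\ell_j}\varphi$. With Eq. (12), this proves Eq. (11).

**Step 3: conclusion.** Eqs. (10) and (11) and Lemma A.1 give, w.h.p.,

$$H(z)/\sqrt d\le\mathcal E(|z|^2,R)+C\varepsilon^{1/4}.$$

All probability estimates are uniform over attacks and seeds. Choose $\varepsilon$ so that $C\varepsilon^{1/4}\le\delta$. $\square$

## C Analysis for Delta-OPT

Choose a schedule whose value is within $\delta/2$ of $\mathcal E(\bar q,R)$. The value is continuous in the $\ell_j$, so we may take them rational, with $\ell_T<R$ when $R>0$. Discard rounds that start at $\bar q$, since they contribute nothing.

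### C.1 The Case of Exact Derivatives

Let $\Pi_j$ project onto $\{v_1,\dots,v_j\}^\perp$. The steps are orthogonal, so $\langle z_i,z_j\rangle=q_i$ for $i\le j$. Condition on the seed and on both fields' gradients at $z_0,\dots,z_{j-1}$. This determines $z_j$ and $\Pi_j$.

By Eq. (8), the following vectors are orthogonal to every $\partial_{u'}k_a(z_i)$ with $i<j$:

$$\partial_uk_a(z_j)-\partial_uk_a(z_{j-1})\quad(u=\Pi_ju),\qquad k_a(z_j)-k_a(z_{j-1})-\partial_{z_j-z_{j-1}}k_a(z_{j-1}).$$

The corresponding Gaussian variables therefore keep their prior law. For the second vector, this gives

$$H(z_j)-H(z_{j-1})=\langle\nabla H(z_{j-1}),z_j-z_{j-1}\rangle+O_P(1).\tag{14}$$

For the first, $\Pi_j(\nabla H_a(z_j)-\nabla H_a(z_{j-1}))$ is conditionally a centered Gaussian with covariance $(\xi_a'(q_j)-\xi_a'(q_{j-1}))\Pi_j$, independently for $a=0,1$.

Complete each such vector by an independent Gaussian on $\ker\Pi_j$. We obtain independent vectors $Z_j^a\sim N\big(0,(\xi_a'(q_j)-\xi_a'(q_{j-1}))I\big)$, together with $Z_0^a=\nabla H_a(0)\sim N(0,\xi_a'(0)I)$, such that

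$$\Pi_j\nabla H_a(z_j)=\Pi_j\sum_{i\le j}Z_i^a.$$

Consider a visit to block $E$ for field $a$ in round $j$. Define its *piece* $\Gamma$ as the sum of those $P_EZ_i^a$, $i\le j-1$, that belong to no earlier visit. The visit contributes $P_S\Gamma$ to $v_j$, or the scaled sign vector of $P_S\Gamma$ for labels. The latter uses $R\le1$, which ensures that every label visit is a first visit.

Different pieces are independent. The state before round $j$ depends only on earlier pieces and the seed. Write $\sum_a\sum_{i<j}Z_i^a=\Gamma_j+\Gamma_j'$, where $\Gamma_j$ is the sum of the current pieces. These pieces are independent of the pair formed by $\Gamma_j'$ and the state.

Conditionally on that pair, each contribution has independent centered coordinates in a basis of its space $S$, with bounded fourth moments. Also $\dim S=d/L+O(1)$. If a piece has coordinate variance $s^2$, then the squared norm of its contribution and the inner product of that contribution with the piece both have mean $s^2\dim S$. For labels both means are $cs^2\dim S$.

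By Eq. (3), these means sum to $d\,\Delta W_j+O(1)$. All cross terms, including $\langle\Gamma_j',v_j\rangle$, are centered with variance $O(d)$. Since $v_j=\Pi_{j-1}v_j$, we obtain

$$|v_j|^2=d\,\Delta W_j+O_P(\sqrt d),\qquad\langle\nabla H(z_{j-1}),v_j\rangle=d\,\Delta W_j+O_P(\sqrt d)$$

whenever $\Delta W_j>0$. If $\Delta W_j=0$, the random step changes $H$ by $O_P(1)$. Eq. (14) now gives

$$H(z_j)-H(z_{j-1})=\sqrt{d\,\Delta q_j\Delta W_j}+O_P(1).$$

Summing over $j$ yields the value of the schedule.

### C.2 The Case of Actual Queries

W.h.p., all derivatives of $H_0$ and $H_1$ of order at most three have operator norm at most $C\sqrt d$ throughout $B$. This follows from Dudley's entropy bound and Gaussian concentration. Indeed, each norm is the supremum of a Gaussian process on a bounded subset of $\mathbb R^{4d}$, with bounded variance and Lipschitz canonical metric.

*Labels.* Put $\sigma=d^{-2}$. In the exact run, $H(z_{j-1})\in[-\sqrt d/2,d]$ w.h.p. So $O(\log d)$ labels give a number $\hat H$ within $\sigma^2$ of it. For a direction $u$, ask whether

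$$H(z_{j-1}+\sigma u)\ge\hat H+\sigma\,\partial_uH_0(z_{j-1}).$$

The answer gives the sign of $\partial_uH_1(z_{j-1})$ unless that derivative has magnitude at most $Cd^{-3/2}$. In the exact run the derivative is $N(0,\xi_1'(q_{j-1}))$. If its variance is zero, its sign is not needed. A union bound over at most $d$ signs shows that the actual and exact runs coincide w.h.p.

*Scores.* Measure $P_E\nabla H$ by coordinate finite differences of width $\sigma$, and subtract $P_E\nabla H_0$. Set contributions of variance zero exactly to zero. Each vector $P_Ev_j$ is then either identically zero or almost surely nonzero in the exact run. For fixed $E$ these vectors are mutually orthogonal, and $S$ is their complement in $E$. So every operation is almost surely continuous at the exact data. For fixed $d$, the run converges almost surely to the exact run as $\sigma\to0$, and a small enough $\sigma=\sigma(d)$ suffices.

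In both cases the attack uses $T$ surrogate gradients and at most $\ell_Td+O(\log d)\le Rd$ target queries, or none when $R=0$. This proves Theorem 3.1(b). The statement about $D(R)$ follows from Eq. (2) and one final binary search. $\square$

## D Analysis for Second-order Priors

**Proof of Theorem 3.3(a).** Apply Eq. (6) with $\nu=\sqrt{\xi_0''(q_*)}$, $\omega=\max(\nu,\sqrt{\xi_0''})$ and $\kappa=\nu/\xi_1'(1)$. Since $\xi_0'(q_*)=q_*\nu^2$, the first two terms on the right sum to $2\mathcal A(\xi_0)$. $\square$

**Proof of Theorem 3.3(b).** Fix a small $\delta>0$. Following Subag (2021), we first control the Hessian uniformly. We claim that w.h.p., for all $y\in B$, the $\lfloor2Rd\rfloor$-th largest eigenvalue of $\nabla^2H_0(y)$ is at least

$$\sqrt d\,\Big[(2-CR^{2/3})_+\sqrt{\xi_0''(|y|^2)}-\delta\Big].\tag{15}$$

For fixed $y$, compress the Hessian to a hyperplane orthogonal to $y$. The result is $\sqrt{\xi_0''(|y|^2)}$ times a GOE matrix with off-diagonal variance one. By interlacing, it suffices to bound from below the average of the GOE eigenvalues ranked from $\lfloor2Rd\rfloor$ to $\lfloor3Rd\rfloor$.

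By the semicircle law, this average divided by $\sqrt d$ converges to a number at least $(2-CR^{2/3})_+$. By the Hoffman–Wielandt inequality, the average is $O((Rd)^{-1/2})$-Lipschitz in the matrix entries. A deviation of order $\delta\sqrt d$ therefore has probability $e^{-\Omega(d^2)}$. A net of size $e^{O(d)}$ and the third-derivative bound of Appendix C.2 prove the claim.

*The attack.* Apply Theorem 3.1(b) with no target queries to find $z_0$ with $|z_0|^2=q_*$ and $H(z_0)/\sqrt d\ge\sqrt{q_*\xi_0'(q_*)}-\delta$ w.h.p. This point is independent of $H_1$. Set $q_j=q_*+j(\bar q-q_*)/T$. Choose $\Delta\ell_j$ proportional to $\xi_1(q_j)-\xi_1(q_{j-1})$, with sum $R'<R$.

In round $j$, take $n_j=\lfloor d\,\Delta\ell_j\rfloor$ orthonormal probes from the top $\lfloor2Rd\rfloor$-dimensional eigenspace of $\nabla^2H_0(z_{j-1})$. Choose them orthogonal to $z_0$, to $\nabla H_0(z_{j-1})$ and to all earlier probes. This is possible because there are fewer than $Rd$ probes in total. Set

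$$z_j=z_{j-1}+\sqrt{\Delta q_j/n_j}\,\sum_u\operatorname{sign}(\partial_uH_1(z_{j-1}))\,u,$$

with $\operatorname{sign}(0)=1$. The signs are obtained as in Appendix C.2.

*The gain in $H_1$.* Condition on $H_0$ and on the earlier directional derivatives. By Eq. (8), the new derivatives are independent $N(0,\xi_1'(q_{j-1}))$ variables. The argument for Eq. (14) applies to $H_1$. Hence round $j$ increases $H_1$ by

$$\sqrt{c\,d\,\xi_1'(q_{j-1})\,\Delta q_j\,\Delta\ell_j}+O_P(1).$$

The sum of the main terms, divided by $\sqrt d$, tends to $\sqrt{cR'(\xi_1(\bar q)-\xi_1(q_*))}$ as $T\to\infty$.

*The gain in $H_0$.* The linear Taylor term vanishes, and the step lies in the top eigenspace whatever the signs are. By Eq. (15), round $j$ increases $H_0/\sqrt d$ by at least

$$\Big[(1-CR^{2/3})_+\sqrt{\xi_0''(q_{j-1})}-\delta\Big]\Delta q_j-C(\Delta q_j)^{3/2}.$$

Add the two gains to the initial value. Take $T$ large, $R'$ close to $R$ and $\delta$ small, so that these approximations together cost at most $R^{2/3}$. $\square$

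**Remark D.1.** For $\xi_0=\beta q^2$, the $\sqrt R$ term in Theorem 3.3(b) is optimal even with unlimited access to the surrogate. The largest GOE eigenvalue gives $H_0(z)/\sqrt d\le\sqrt{2\beta}\,\bar q+o_P(1)=\mathcal A(\xi_0)+o_P(1)$ for all $|z|^2\le\bar q$. Theorem 3.1(a), applied to $H_1$ alone with $H_0$ included in the seed, gives $H_1(z)/\sqrt d\le\sqrt{cR\,\xi_1(\bar q)}+o_P(1)$.
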